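# Tangential anchors and the fixed point algorithm for ill-conditioned quasi-equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point algorithm for strongly monotone quasi-equilibria is known to converge if the constraints move slowly enough for the conditioning of the bifunction or, whatever the conditioning, if an anchor solution exists. We ask whether an anchor is necessary for convergence at every condition number. Assume that the projection onto the constraint set moves with Lipschitz constant $\Lambda<1$, and fix a solution and its multiplier. We prove that the algorithm, with a large parameter, converges to this solution for all smooth strongly monotone bifunctions sharing these data if and only if the solution is an anchor for the *tangent cones* at the feasible points. Convergence is then linear. In general, a number $\theta$ measures the failure of this property, and the condition number at which convergence is first lost lies between $\sqrt{1-\Lambda^2}/\theta$ and $1/\theta$. The lower bound is optimal up to a factor 2, while a variant of the algorithm reaches the upper one. If the constraint map is only a Hausdorff contraction, the characterization fails for constant parameters. It remains true for bounded sequences generated with slowly increasing parameters, even for nonsmooth bifunctions.

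**Keywords.** Quasi-equilibrium problem, quasi-variational inequality, fixed point algorithm, anchor solution, linear convergence.

## 1 Introduction

Consider the *quasi-equilibrium problem*

$$\text{find } x^*\in C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge 0\quad\text{for all } y\in C(x^*). \tag{QEP}$$

The values of $C:\mathbb R^n\rightrightarrows\mathbb R^n$ are always nonempty, closed and convex. The bifunction $f$ is continuous and vanishes on the diagonal, and each $f(x,\cdot)-\tau\|\cdot\|^2/2$ is convex for a common $\tau\ge0$. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives a quasi-variational inequality (QVI). We study the following method.

**Fixed point algorithm.** Given $x^0\in\mathbb R^n$ and $\alpha>0$, compute for $k=1,2,\dots$

$$x^{k}=y_\alpha(x^{k-1},x^{k-1}),\qquad\text{where}\quad y_\alpha(x,z)=\arg\min\{f(x,y)+\alpha\|y-x\|^2/2:\ y\in C(z)\}.$$

Bigi and Passacantando [3] prove linear convergence under two independent assumptions. The first is the Lipschitz continuity of $y_\alpha(x,\cdot)$, with a constant that has to vanish as the conditioning of $f$ deteriorates. The second is the existence of an anchor solution, which belongs to all the constraint sets met by the algorithm. For smooth bifunctions it puts no limit on the conditioning.

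*Is an anchor the only way to obtain convergence at every condition number?* For contractive constraints the answer is yes, provided that the anchor is required to lie only in the tangent cones of the constraint sets.

Section 2 introduces this property and its defect $\theta$. Section 3 proves the characterization for smooth bifunctions and contractive projections, and shows that $\theta$ determines, up to the factor $\sqrt{1-\Lambda^2}$, the conditioning that each individual constraint map tolerates. Section 4 deals with nonsmooth bifunctions and Hausdorff contractions.

## 2 Lipschitz and anchor assumptions

We write $P_D$, $N_D$ and $T_D$ for the projection, normal cone and tangent cone of a closed convex set $D$. The notation $v\in N_D(y)$ includes $y\in D$. Set

$$X=\{x:\ x\in C(x)\},\qquad \mathcal N=\{(x,v):\ v\in N_{C(x)}(x)\}.$$

A point $x^*$ solves (QEP) exactly when it has a *multiplier*, that is, a vector $v^*$ with $(x^*,v^*)\in\mathcal N$ and $-v^*\in\partial_2f(x^*,x^*)$.

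We recall five assumptions from [3].

**(M)** $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for all $x,y$.

**(PM)** $f(x,y)\ge0$ implies $f(y,x)\le-\rho\|x-y\|^2$.

**(LG)** Each $f(x,\cdot)$ is continuously differentiable and each $\nabla_2f(\cdot,y)$ is $L$-Lipschitz.

**(LB)** Each $y_\alpha(x,\cdot)$ is $\Lambda(\alpha)$-Lipschitz.

**(EAS)** There are a nonempty closed convex set $K$ and a point $x^*$ such that $x^*\in C(z)\subseteq K$ and $f(x^*,z)\ge0$ for all $z\in K$.

We call $f$ *smooth* if (LG) holds and $F(x):=\nabla_2f(x,x)$ is $\ell$-Lipschitz for some $\ell>0$. We call a smooth $f$ *strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge m\|x-y\|^2$ for some $m>0$. Its *condition number* is $\kappa=\ell/m$, computed with the best constants.

The next assumptions involve only the constraints and, in the last case, a pair $(x^*,v^*)\in\mathcal N$.

**(LP)** There is $\Lambda\in[0,1)$ such that $\|P_{C(z)}(x)-P_{C(z')}(x)\|\le\Lambda\|z-z'\|$ for all $x,z,z'$.

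**(LH)** There is $\Lambda\in[0,1)$ such that $\operatorname{dist}(y,C(z'))\le\Lambda\|z-z'\|$ for all $z,z'$ and $y\in C(z)$.

**(TA)** Every $x\in X$ satisfies $x^*-x\in T_{C(x)}(x)$ and $\langle v^*,x-x^*\rangle\le0$.

A pair satisfying (TA) is a *tangential anchor*. The *defect* of any $(x^*,v^*)\in\mathcal N$ is the least $\theta\in[0,1]$ such that

$$\langle v-v^*,x-x^*\rangle\ge-\theta\,\|v-v^*\|\,\|x-x^*\|\qquad\forall\,(x,v)\in\mathcal N. \tag{1}$$

**Proposition 2.1.**

*a) If (LB) holds for all large $\alpha$ and $\liminf_{\alpha\to\infty}\Lambda(\alpha)<1$, then (LP) holds. Moreover, (LP) implies (LH).*

*b) (TA) is equivalent to $\theta=0$.*

*c) If (LH) and (EAS) hold, then $X\subseteq K$ and (TA) holds for some multiplier of $x^*$.*

*d) Under (M), the map $x\mapsto\partial_2f(x,x)$ is monotone with modulus $\mu+\tau$.*

*Proof.* a) Let $\bar y=P_{C(z)}(x)$, $y=y_\alpha(x,z)$ and $g\in\partial_2f(x,\bar y)$. Then

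$$\tfrac\alpha2\|y-\bar y\|^2\le\tfrac\alpha2\big(\|y-x\|^2-\|\bar y-x\|^2\big)\le f(x,\bar y)-f(x,y)\le\|g\|\,\|y-\bar y\|.$$

Thus $y_\alpha(x,z)\to P_{C(z)}(x)$ as $\alpha\to\infty$, which gives (LP). Choosing $x\in C(z)$ in (LP) gives (LH).

b) If $\theta=0$, take $v=0$ in (1) to get $\langle v^*,x-x^*\rangle\le0$. Replacing $v$ by $tv$ and letting $t\to\infty$ gives $\langle v,x^*-x\rangle\le0$ for all $v\in N_{C(x)}(x)$, which is the tangency condition. Conversely, these two inequalities add up to (1) with $\theta=0$.

c) Any $x\in X$ satisfies $\operatorname{dist}(x,K)\le\operatorname{dist}(x,C(P_K(x)))\le\Lambda\operatorname{dist}(x,K)$. Hence $x\in K$ and $x^*\in C(x)$. Since $x^*$ minimizes $f(x^*,\cdot)$ over $K$, there is $v^*\in N_K(x^*)\subseteq N_{C(x^*)}(x^*)$ with $-v^*\in\partial_2f(x^*,x^*)$. Both parts of (TA) follow.

d) For $g\in\partial_2f(x,x)$ we have $f(x,y)\ge\langle g,y-x\rangle+\tau\|y-x\|^2/2$. Exchange $x$ and $y$, add, and use (M). □

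## 3 Convergence under (LP)

### 3.1 Lipschitz behaviour of normal vectors

Inequality (1) concerns feasible points only, whereas the iterates are usually infeasible. Part b) below bridges this gap, and part c) will control the multipliers generated by the algorithm.

Fix $(x^*,v^*)\in\mathcal N$, let $\sigma_z$ be the support function of $C(z)$, and set

$$\psi(z,y)=\sigma_z(v^*)-\langle v^*,y\rangle .$$

Then $\psi(z,y)\ge0$ for $y\in C(z)$, and $\psi(x^*,x^*)=0$.

**Proposition 3.1.** *Assume (LP) and let $v\in N_{C(z)}(y)$.*

*a) For any $z'$ there is $y'$ with $v\in N_{C(z')}(y')$ and $\|y'-y\|\le\Lambda\|z'-z\|$.*

*b) There is $\tilde x$ with $(\tilde x,v)\in\mathcal N$ and $\|\tilde x-y\|\le\Lambda\|y-z\|/(1-\Lambda)$.*

*c) The function $\psi$ is finite, and for any $z'$ and any $y'\in C(z')$*

$$\psi(z,y)-\psi(z',y')\le\langle v-v^*,y-y'\rangle+\Lambda\|v-v^*\|\,\|z-z'\|. \tag{2}$$

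*d) $\theta\le\Lambda$.*

*Proof.* a) For $t>0$ let $y_t=P_{C(z')}(y+tv)$. Since $y=P_{C(z)}(y+tv)$, we have $\|y_t-y\|\le\Lambda\|z'-z\|$. Moreover, $v+(y-y_t)/t\in N_{C(z')}(y_t)$. Any cluster point of $y_t$ as $t\to\infty$ has the required properties.

b) We use Nadler's iteration [8]. Starting from $y_0=z$ and $y_1=y$, part a) provides points with

$$v\in N_{C(y_j)}(y_{j+1}),\qquad \|y_{j+1}-y_j\|\le\Lambda\|y_j-y_{j-1}\|.$$

They converge to a point $\tilde x$ within the stated distance of $y$. By (LP) we can pass to the limit in $y_{j+1}=P_{C(y_j)}(y_{j+1}+v)$, so $(\tilde x,v)\in\mathcal N$.

c) By a), the support functions of all the values of $C$ are finite at $v$ and $v^*$. The function

$$\sigma^t_z(u)=\max\{\langle u,\xi\rangle-\|\xi\|^2/(2t):\ \xi\in C(z)\}$$

has gradient $P_{C(z)}(tu)$ and tends to $\sigma_z(u)$ as $t\to\infty$. By (LP), $\sigma^t_z-\sigma^t_{z'}$ is Lipschitz with constant $\Lambda\|z-z'\|$. In the limit,

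$$\sigma_z(v^*)-\sigma_{z'}(v^*)\le\sigma_z(v)-\sigma_{z'}(v)+\Lambda\|v-v^*\|\,\|z-z'\|.$$

Now (2) follows from $\sigma_z(v)=\langle v,y\rangle$ and $\sigma_{z'}(v)\ge\langle v,y'\rangle$.

d) Given any $(x,v)\in\mathcal N$, choose $y'$ with $v\in N_{C(x^*)}(y')$ and $\|y'-x\|\le\Lambda\|x-x^*\|$. The monotonicity of $N_{C(x^*)}$ gives $\langle v-v^*,y'-x^*\rangle\ge0$. Hence (1) holds with $\Lambda$ in place of $\theta$. □

### 3.2 Convergence of the algorithm

**Theorem 3.1.** *Assume (LP). Let $f$ be smooth, let $x^*$ solve (QEP), and let $\theta$ be the defect of $(x^*,v^*)$, where $v^*=-F(x^*)$. Suppose that one of the following holds:*

*i) $f$ is strongly monotone with modulus $m$, and $\theta\ell<m\sqrt{1-\Lambda^2}$;*

*ii) (TA) holds and (PM) holds with $\rho>0$; in this case set $m=\min\{\rho,\ell\}$.*

*Define*

$$a=1-\Lambda^2,\qquad b=\max\Big\{\frac L\ell,\frac2{1-\Lambda}\Big\},\qquad \varepsilon=1-\frac{\theta\ell}{m\sqrt a}.$$

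*If $\alpha\ge80\,b\,\ell^2/(\varepsilon a m)$, then for any $x^0$ there is a constant $V_1$ such that*

$$\|x^k-x^*\|^2\le V_1\Big(1+\frac{\varepsilon m\sqrt a}{8\alpha}\Big)^{1-k}\qquad\forall\,k\ge1.$$

*Proof.* In both cases

$$\langle F(x)+v,x-x^*\rangle\ge m\|x-x^*\|^2-\theta\|v-v^*\|\,\|x-x^*\|\qquad\forall\,(x,v)\in\mathcal N. \tag{3}$$

In case i) this follows from (1). In case ii), (TA) gives $\langle v,x-x^*\rangle\ge0$ and $f(x^*,x)\ge-\langle v^*,x-x^*\rangle\ge0$. Convexity and (PM) then yield $\langle F(x),x-x^*\rangle\ge-f(x,x^*)\ge\rho\|x-x^*\|^2$.

Put $h=1/\alpha$ and $\lambda=m/\ell^2\le1/\ell$. The condition on $\alpha$ reads

$$80\,bh\le\varepsilon a\lambda, \tag{4}$$

and it implies $Lh\le b\ell h\le1/80$. For $k\ge1$ set

$$e^k=x^k-x^*,\qquad d^k=\alpha(x^k-x^{k-1}),\qquad v^k=-d^k-\nabla_2f(x^{k-1},x^k),\qquad w^k=v^k-v^*.$$

The optimality of $x^k$ means that $v^k\in N_{C(x^{k-1})}(x^k)$.

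Fix $k\ge2$ and abbreviate $p=\|e^k\|$, $q=\|w^k\|$ and $r=\ell p+q$. We have $\|F(x^k)+v^k\|\le r$, while (LG) gives $\|d^k+F(x^k)+v^k\|\le Lh\|d^k\|$. Consequently,

$$\|d^k\|\le2r,\qquad \|d^k+F(x^k)+v^k\|\le2b\ell h\,r. \tag{5}$$

*Step 1: the distance from $x^*$.* Proposition 3.1 b) provides $(\tilde x,v^k)\in\mathcal N$ with $\delta:=\|\tilde x-x^k\|\le bhr$. In particular, $\ell\delta\le r$. The vector $\tilde e=\tilde x-x^*$ satisfies $\|\tilde e\|\le p+\delta$ and $\|\tilde e\|^2\ge p^2-2p\delta$. Applying (3) at $(\tilde x,v^k)$, we obtain

$$\begin{aligned}
\langle F(x^k)+v^k,e^k\rangle&\ge\langle F(\tilde x)+v^k,\tilde e\rangle-r\delta-\ell\delta(p+\delta)\\
&\ge mp^2-\theta pq-\delta\,(2mp+q+r+\ell p+\ell\delta)\\
&\ge mp^2-\theta pq-5bhr^2 .
\end{aligned}$$

By (5), $\langle d^k,e^k\rangle\le-mp^2+\theta pq+7bhr^2$. Since $\|e^k\|^2-\|e^{k-1}\|^2\le2h\langle d^k,e^k\rangle$, it follows that

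$$\|e^k\|^2-\|e^{k-1}\|^2\le h\,(-2mp^2+2\theta pq+14bhr^2). \tag{6}$$

*Step 2: the multipliers.* The terms containing $q$ in (6) have to be compensated. To this end, define

$$E_k=2\psi(x^{k-1},x^k)+h\|d^k\|^2\ge0 .$$

Use (2) with $(z,y)=(x^{k-1},x^k)$ and $(z',y')=(x^{k-2},x^{k-1})$:

$$\begin{aligned}
E_k-E_{k-1}&\le h\big(2\langle w^k,d^k\rangle+\|d^k\|^2+2\Lambda q\|d^{k-1}\|-\|d^{k-1}\|^2\big)\\
&\le h\big(\|d^k+w^k\|^2-q^2+\Lambda^2q^2\big).
\end{aligned}$$

As $w^k=v^k+F(x^*)$, (5) gives $\|d^k+w^k\|\le\ell p+2b\ell hr$. Therefore,

$$E_k-E_{k-1}\le h\,(\ell^2p^2-aq^2+6b\ell hr^2). \tag{7}$$

*Step 3: linear decrease.* Let $V_k=\|e^k\|^2+\lambda E_k$ and $Z=\ell^2p^2+aq^2$. From (6) and (7),

$$V_k-V_{k-1}\le h\,(-\lambda Z+2\theta pq+20bhr^2).$$

The identity $\theta=(1-\varepsilon)\lambda\ell\sqrt a$ implies $2\theta pq\le(1-\varepsilon)\lambda Z$. The bound $r^2\le2Z/a$ and (4) imply

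$$20bhr^2\le\varepsilon\lambda Z/2. \tag{8}$$

Thus $V_k-V_{k-1}\le-h\varepsilon\lambda Z/2$.

It remains to compare $V_k$ with $Z$. Inequality (2) with $z'=y'=x^*$ gives

$$\psi(x^{k-1},x^k)\le q\,(p+\|e^{k-1}\|)\le2pq+2hr^2.$$

Using (5), (8) and $\lambda\le1/\ell$, we get

$$V_k\le p^2+4\lambda pq+8\lambda hr^2\le\frac Z{\ell^2}+\frac{2Z}{\ell^2\sqrt a}+\frac Z{\ell^2}\le\frac{4Z}{\ell^2\sqrt a}.$$

Hence $(1+h\varepsilon m\sqrt a/8)V_k\le V_{k-1}$, and the claim follows from $\|e^k\|^2\le V_k$. □

The converse requires no continuity of $C$.

**Theorem 3.2.** *Let $(x^*,v^*)\in\mathcal N$ have defect $\theta>0$, and let $\kappa>1/\theta$. There is an affine strongly monotone map $F$, with $F(x^*)=-v^*$ and condition number below $\kappa$, whose QVI has a solution $\bar x\ne x^*$. The algorithm started at $\bar x$ stays there for every $\alpha>0$.*

*Proof.* By the definition of $\theta$, there is $(\bar x,\bar v)\in\mathcal N$ such that $e=\bar x-x^*$ and $u=v^*-\bar v$ are nonzero and form an angle with cosine $c>1/\kappa$. Let $U$ rotate $e/\|e\|$ to $u/\|u\|$ in their common plane and fix its orthogonal complement; take $U=I$ if $c=1$. Then $\langle U\xi,\xi\rangle\ge c\|\xi\|^2$ for all $\xi$. The map

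$$F(x)=-v^*+\frac{\|u\|}{\|e\|}\,U(x-x^*)$$

has condition number at most $1/c$ and satisfies $F(\bar x)=-\bar v$. □

Given $(x^*,v^*)\in\mathcal N$, call $f$ *admissible* if it is smooth and strongly monotone with $F(x^*)=-v^*$. Say that the algorithm *succeeds* on $f$ if, for all sufficiently large $\alpha$, it converges to $x^*$ from every starting point. Let $\kappa^*$ be the infimum of the condition numbers of the admissible bifunctions on which it does not succeed, with $\inf\emptyset=+\infty$.

**Corollary 3.1.** *Under (LP), every $(x^*,v^*)\in\mathcal N$ satisfies*

$$\frac{\sqrt{1-\Lambda^2}}{\theta}\le\kappa^*\le\frac1\theta, \tag{9}$$

*where $1/0=+\infty$. Moreover, the following are equivalent:*

*a) (TA) holds;*

*b) the algorithm succeeds, with a linear rate, on every admissible $f$;*

*c) for every admissible $f$, some $\alpha>0$ gives convergence to $x^*$ from every starting point;*

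*d) for every admissible $f$, the only solution of (QEP) is $x^*$.*

*Proof.* The two bounds are Theorems 3.1 and 3.2. In view of Proposition 2.1 b), the same theorems give a) ⇒ b) and d) ⇒ a). The implication b) ⇒ c) is immediate, and c) ⇒ d) holds because the algorithm does not move from a solution. □

The gap in (9) disappears if the constraint is updated several times for each evaluation of $F$. Under (LP), the contraction $z\mapsto P_{C(z)}(\xi)$ has a unique fixed point $\Pi(\xi)$, and $(\Pi(\xi),\xi-\Pi(\xi))\in\mathcal N$.

**Theorem 3.3.** *Assume (LP) and let $f$ be admissible with $\kappa\theta<1$. Given $x^k$, set*

$$\xi=x^k-\frac m{\ell^2}F(x^k),\qquad z^0=x^k,\qquad z^{j}=P_{C(z^{j-1})}(\xi)\quad(j=1,\dots,J),\qquad x^{k+1}=z^J.$$

*Then*

$$\|x^{k+1}-x^*\|\le\big[\omega+(1+\omega)\Lambda^J\big]\|x^k-x^*\|,\qquad\text{where}\quad\omega=\sqrt{\frac{1-\kappa^{-2}}{1-\theta^2}}<1 .$$

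*In particular, convergence is linear for any sufficiently large fixed $J$.*

*Proof.* Let $h=m/\ell^2$, $y=\Pi(\xi)$ and $v=(\xi-y)/h$, so that $(y,v)\in\mathcal N$. We have

$$y-x^*+h(v-v^*)=x^k-x^*-h\,(F(x^k)-F(x^*)).$$

By (1), the squared norm of the left side is at least $(1-\theta^2)\|y-x^*\|^2$. That of the right side is at most $(1-\kappa^{-2})\|x^k-x^*\|^2$. Hence $\|y-x^*\|\le\omega\|x^k-x^*\|$. Finally,

$$\|z^J-y\|\le\Lambda^J\|x^k-y\|\le(1+\omega)\Lambda^J\|x^k-x^*\|. \qquad\square$$

The first example below illustrates the reach of (TA). The other two mark the limits of Theorem 3.1. Recall that a moving set $C(x)=K+Tx$ satisfies the inequality in (LP) with $\Lambda=\|T\|$, because $I-P_K$ is nonexpansive.

**Example 3.1. (A tangential anchor which is not an anchor)** Let

$$C(x)=\mathbb R^2_++Tx,\qquad T=\frac14\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$

The best constant in (LP) is $3/4$, and $X=\{x:\ 2x_1+x_2\ge0,\ x_1+2x_2\ge0\}$. If the $i$-th constraint is active at $x\in X$, then $x_i\le0$. Thus $-x\in T_{C(x)}(x)$ on $X$, and (TA) holds at $x^*=0$ whenever $F(0)$ lies in the cone generated by $(2,1)$ and $(1,2)$.

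The algorithm therefore succeeds on every smooth strongly monotone bifunction with such an $F(0)$. For QVIs, [3, Theorem 3.1] applies only if $\kappa<4/\sqrt{15}$. Assumption (EAS) fails: the anchor would be the unique solution $0$, and $K$ would contain $(1,1)\in X$, but $0\notin C(1,1)$.

**Example 3.2. (The value $\Lambda=1$ cannot be allowed)** For $C(x)=\{-x\}$ we have $X=\{0\}$, so (TA) holds. Yet $x^k=(-1)^kx^0$.

**Example 3.3. (The lower bound in (9) is optimal up to a factor 2)** Identify $\mathbb R^4$ with $\mathbb C^2$, equipped with the real part of the Hermitian product. For small $\delta>0$ let $m=\delta-\delta^2$ and

$$Q=\frac12\begin{pmatrix}\sqrt2&1\\1&\sqrt2\end{pmatrix},\qquad B=\begin{pmatrix}-\delta&-1\\1&\sqrt2\end{pmatrix},\qquad G=\begin{pmatrix}m&1\\-1&m\end{pmatrix}.$$

Set $H=iI+\delta B$, $T=I-\delta QH$ and $K=\{y:\langle Q^{-1}y,y\rangle\le1\}$. Consider the QVI with $F(x)=Gx$ and $C(x)=K+Tx$, at $x^*=v^*=0$. Its condition number is $\kappa=\sqrt{1+m^2}/m=(1+O(\delta))/\delta$.

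Direct multiplication gives $QB+B^TQ-Q^2=I/4+O(\delta)$, so that

$$T^*T=I-\delta^2(QB+B^TQ-Q^2)+O(\delta^3)=(1-\delta^2/4)I+O(\delta^3).$$

Hence (LP) holds with $\Lambda=\|T\|$ and $\sqrt{1-\Lambda^2}=\delta(1+O(\delta))/2$.

If $(x,v)\in\mathcal N$, then $v$ is a nonnegative multiple of $Q^{-1}(I-T)x=\delta Hx$. Since $\langle Hx,x\rangle\ge-\delta^2\|x\|^2$ and $\|Hx\|\ge(1-\delta\|B\|)\|x\|$, we get $\theta\le\delta^2(1+O(\delta))$. Therefore,

$$\kappa\theta\le\delta\,(1+O(\delta))=(2+O(\delta))\sqrt{1-\Lambda^2}.$$

In particular, $\kappa\theta<1$, and (3) shows that $0$ is the only solution.

Nevertheless, the algorithm does not succeed. Fix $\delta$, let $h=1/\alpha$ be small, and define for $c\ge0$

$$A_c=I-h\,(I+hcQ^{-1})^{-1}(G+c\delta H).$$

The equation $x^+=A_cx$ is equivalent to

$$x-hGx-x^+=hc\,Q^{-1}(x^+-Tx). \tag{10}$$

The spectral radius of $A_0$ is less than 1. For $c=\delta^{-2}$, the matrix

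$$G+c\delta H=\operatorname{diag}(-\delta^2,\,m+\sqrt2)+(i/\delta)I$$

has an eigenvalue with negative real part, so the spectral radius of $A_c$ exceeds 1 for all small $h$. By continuity, some $A_c$ with $c>0$ has an eigenvalue $\zeta$ with $|\zeta|=1$.

Since $\|T\|<1$, a corresponding eigenvector $x^0$ can be scaled so that $(\zeta I-T)x^0$ lies on the boundary of $K$. This boundary is invariant under multiplication by $\zeta$. Thus (10) shows that $x^k=\zeta^kx^0$ satisfies $x^{k+1}=P_{C(x^k)}(x^k-hGx^k)$. For every large $\alpha$, the algorithm has an orbit of constant nonzero norm.

**Remark 3.1. (Comparison with smallness conditions)** For QVIs, [3, Theorem 3.1] requires $\Lambda<1-\sqrt{1-\kappa^{-2}}$. Nesterov and Scrimali [9] reach $\Lambda<1/\kappa$ by approximately solving a variational inequality between two updates of the constraint. For moving sets, Wachsmuth [11] relaxes the smallness condition for uniqueness when $F$ is a gradient, and the global convergence results in [1, 5] also rest on relations among the parameters of the problem.

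In Theorems 3.1 and 3.3, the constant $\Lambda$ may stay fixed as $\kappa\to\infty$, and only $\theta$ has to be small. Even the crude estimate $\theta\le\Lambda$ gives convergence of the unmodified algorithm for $\Lambda<1/\sqrt{1+\kappa^2}$. It also shows that Theorem 3.3 covers the whole range of [9]. For fixed $\Lambda$, $\varepsilon$ and $L/\ell$, the smallest $\alpha$ allowed in Theorem 3.1 halves the error bound in $O(\kappa^2)$ iterations. This is the order obtained in [3] for variational inequalities with a fixed feasible set.

**Remark 3.2. (Origin of the tools)** Assumptions of the type (EAS) appear earlier in the analysis of extragradient methods, see [10]. The quantity $E_k$ plays the role of the storage term in Popov's stability criterion; see [7] for related inequalities in optimization. The Lipschitz constant of a difference of support functions, used in Proposition 3.1 c), is the Demyanov distance when the sets are compact [4]. The implicit projection $\Pi$ is used for sweeping processes in [6].

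### 3.3 Special cases

**(Moving sets)** Let $C(x)=K+t(x)$, where $t$ is $L_t$-Lipschitz and $L_t<1$. Suppose that $t-\beta I$ is $L_\beta$-Lipschitz for some $\beta<1$. For $(x,v)\in\mathcal N$, the monotonicity of $N_K$ gives

$$(1-\beta)\langle v-v^*,x-x^*\rangle\ge\langle v-v^*,\,t(x)-t(x^*)-\beta(x-x^*)\rangle .$$

Thus $\theta\le L_\beta/(1-\beta)$ at every pair, a bound that can be checked without knowing the solution. For instance, $\theta=0$ if $t(x)=\beta x$ with $|\beta|<1$. If $t$ is the gradient of a concave function, the choice $\beta=-L_t/2$ gives $\theta\le L_t/(2+L_t)$.

**(Hidden equilibrium problems)** Corollary 3.1 fixes the solution and its multiplier. If both are left free, only equilibrium problems on a fixed set survive. Sufficient conditions for reducing a QVI to a variational inequality are studied in [2]; here such a reduction turns out to be necessary.

**Corollary 3.2.** *Under (LP), the following are equivalent:*

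*a) for every smooth strongly monotone $f$, (QEP) has a unique solution, and the algorithm converges to it linearly from every starting point for all large $\alpha$;*

*b) $X$ is convex and $N_{C(x)}(x)=N_X(x)$ for all $x\in X$.*

*Proof.* The set $X$ contains $\Pi(0)$ and is closed by (LH). Under b), (QEP) is a strongly monotone variational inequality on $X$, so it has a unique solution. Its defect is zero, and Theorem 3.1 applies.

Under a), Theorem 3.2 shows that every pair in $\mathcal N$ satisfies (TA). Hence $\mathcal N$ is contained in the graph of $N_D$, where $D$ is the closed convex hull of $X$. Since $(\Pi(\xi),\xi-\Pi(\xi))\in\mathcal N$ for all $\xi$, this forces $\Pi=P_D$. If $v\in N_D(x)$, then $\Pi(x+v)=x$ and so $(x,v)\in\mathcal N$. Thus $\mathcal N$ equals the graph of $N_D$, which gives b). □

## 4 Convergence under (LH)

### 4.1 Failure of constant parameters

Assumption (LP) cannot be weakened to (LH) in Theorem 3.1, however small the constant is.

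**Example 4.1. (Cycles in the presence of a tangential anchor)** Given $\delta\in(0,1)$, let

$$g(s,u)=\max\big\{\operatorname{sign}(s)\sqrt{|s|}\,u,\ u^2/\delta-\delta|s|\big\},\qquad C(x)=\{y\in\mathbb R^2:\ y_2\ge g(x_1,y_1)\}.$$

Where $s\neq0$ and the first term attains the maximum, we have $|u|\le2\delta\sqrt{|s|}$. There its derivative in $s$ is at most $\delta$ in absolute value, as is that of the second term. Hence the continuous function $g(\cdot,u)$ is $\delta$-Lipschitz, and (LH) holds with $\Lambda=\delta$.

Consider the QVI with $F(x)=x+(0,1)$, for which $\kappa=1$, $x^*=0$ and $v^*=(0,-1)$. Every $C(x)$ contains $0$, and every $x\in X$ satisfies $x_2\ge|x_1|^{3/2}$. Thus (TA) holds.

For any $\alpha\ge1/\delta+1/2$, the equation $(2\alpha-1)t=1-t^3$ has a root $t\in(0,\delta/2]$. Set $x^\pm=(\pm t^2,-t^3)$. Since $t^4/\delta-\delta t^2\le-t^3$, the point $x^-$ belongs to $C(x^+)$, and

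$$\alpha(x^+-x^-)-F(x^+)=(1-t^3)\,(t,-1)\in N_{C(x^+)}(x^-).$$

The algorithm maps $x^+$ to $x^-$ and, by symmetry, $x^-$ to $x^+$.

### 4.2 Convergence of the algorithm

The characterization is recovered if the $k$-th iteration uses a parameter $\alpha_k>0$ such that

$$\alpha_k\to\infty,\qquad \alpha_k/\alpha_{k-1}\to1,\qquad \sum_k1/\alpha_k=\infty. \tag{11}$$

**Theorem 4.1.** *Assume (LH) and (11), and let $(x^*,v^*)\in\mathcal N$. The following are equivalent:*

*a) (TA) holds;*

*b) for every, possibly nonsmooth, $f$ satisfying (M) with $\mu+\tau>0$ and $-v^*\in\partial_2f(x^*,x^*)$, every bounded sequence generated by the algorithm converges to $x^*$.*

*Proof.* If a) fails, Theorem 3.2 provides a constant sequence violating b).

Assume a) and let $\{x^k\}$ be bounded. Put $m=\mu+\tau$, $e^k=x^k-x^*$ and $d^k=\alpha_k(x^k-x^{k-1})$. By optimality,

$$d^k=-g^k-v^k,\qquad g^k\in\partial_2f(x^{k-1},x^k),\qquad v^k\in N_{C(x^{k-1})}(x^k).$$

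Continuity and convexity give a bound $\|g^k\|\le\Gamma$. We estimate the steps as in the catching-up schemes for sweeping processes, cf. [6]. Since $x^k=P_{C(x^{k-1})}(x^{k-1}-g^k/\alpha_k)$ and $x^{k-1}\in C(x^{k-2})$,

$$\|d^k\|\le\Gamma+\alpha_k\operatorname{dist}(x^{k-1},C(x^{k-1}))\le\Gamma+\Lambda\frac{\alpha_k}{\alpha_{k-1}}\|d^{k-1}\|.$$

By (11), $\{d^k\}$ and $\{v^k\}$ are bounded, and $x^k-x^{k-1}\to0$.

Let $(x,g,v)$ be a cluster point of $(x^k,g^k,v^k)$. The continuity of $f$ gives $g\in\partial_2f(x,x)$. By (LH), $x\in C(x)$, and every point of $C(x)$ is a limit of points of $C(x^{k-1})$ along the same subsequence. Hence $(x,v)\in\mathcal N$. Proposition 2.1 b) and d) yield $\langle g+v,x-x^*\rangle\ge m\|x-x^*\|^2$. As the cluster point is arbitrary,

$$\limsup_{k\to\infty}\big(\langle d^k,e^k\rangle+m\|e^k\|^2\big)\le0 .$$

Fix $\eta>0$. Since $\|e^k\|^2-\|e^{k-1}\|^2\le2\langle d^k,e^k\rangle/\alpha_k$, all large $k$ satisfy

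$$(1+2m/\alpha_k)\big(\|e^k\|^2-\eta\big)\le\|e^{k-1}\|^2-\eta .$$

The product of the factors $1+2m/\alpha_k$ diverges, so $\limsup_k\|e^k\|^2\le\eta$. Letting $\eta\to0$ concludes the proof. □

**Remark 4.1.** Boundedness is automatic if the values of $C$ lie in a common bounded set. Theorem 4.1 gives no rate: the linear rates of Section 3 are proved only for smooth bifunctions under (LP).

## References

[1] A.S. Antipin, M. Jaćimović, N. Mijajlović, Extragradient method for solving quasivariational inequalities, *Optimization* **67** (2018) 103–112.

[2] D. Aussel, S. Sagratella, Sufficient conditions to compute any solution of a quasivariational inequality via a variational inequality, *Mathematical Methods of Operations Research* **85** (2017) 3–18.

[3] G. Bigi, M. Passacantando, *Convergence of the fixed point algorithm for quasi-equilibria*, Technical Report, Dipartimento di Informatica, Università di Pisa, 2018.

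[4] P. Diamond, P. Kloeden, A. Rubinov, A. Vladimirov, Comparative properties of three metrics in the space of compact convex sets, *Set-Valued Analysis* **5** (1997) 267–289.

[5] M. Jardim, C. Sagastizábal, M. Solodov, Solving quasi-variational inequalities using the progressive decoupling of linkages, arXiv:2608.27694 (2026).

[6] M. Kunze, M.D.P. Monteiro Marques, On parabolic quasi-variational inequalities and state-dependent sweeping processes, *Topological Methods in Nonlinear Analysis* **12** (1998) 179–191.

[7] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM Journal on Optimization* **26** (2016) 57–95.

[8] S.B. Nadler, Multi-valued contraction mappings, *Pacific Journal of Mathematics* **30** (1969) 475–488.

[9] Y. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete and Continuous Dynamical Systems* **31** (2011) 1383–1396.

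[10] J.J. Strodiot, T.T.V. Nguyen, V.H. Nguyen, A new class of hybrid extragradient algorithms for solving quasi-equilibrium problems, *Journal of Global Optimization* **56** (2013) 373–397.

[11] G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, arXiv:1909.02934 (2019).
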